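\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\Large One distributed control approximately steers any three heat equations with memory, but not always four}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf\underline{Abstract}}

\noindent
Halanay and Pandolfi proved that the Coleman--Gurtin heat equation is approximately controllable for every $C^1$ memory kernel, with a control which depends on the kernel. We study how far this dependence can be removed. One control, distributed in an open subregion, has to steer $n$ equations with different kernels from a common initial state to a neighbourhood of a common target. We prove that this is possible at every time if $n\le3$. For any $n$ it is possible at every time $T>(n-1)\tau$, where $[0,\tau]$ is the longest initial interval on which two of the kernels agree. Both statements are sharp when the subregion is not dense: for every $n\ge4$ and $\tau>0$, and arbitrarily near any given kernel, we construct $n$ kernels for which the property fails exactly when $\tau<T\le(n-1)\tau$. For the kernels $be^{-\gamma t}$, with $b$ ranging over a compact interval of positive numbers, one control suffices if $\gamma$ is known. If $\gamma$ can take two values and the subregion is not dense, it suffices at no time.

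\bigskip

\noindent{\bf\underline{Keywords}}
Heat equation with memory, simultaneous approximate controllability, lack of controllability, Titchmarsh convolution theorem

\section{Introduction}

The object of this paper is the Coleman--Gurtin equation with a distributed control,
\begin{equation}\label{eq:main}
\theta'=\Delta\theta+\int_0^tM(t-r)\Delta\theta(r)\,dr+\chi_\omega u,\qquad
\theta|_{\partial\Omega}=0,\qquad \theta(0)=\xi .
\end{equation}
Here $\Omega\subset\R^d$, $d\geq 1$, is a bounded connected open set with $C^2$ boundary and $\omega\subseteq\Omega$ is open and nonempty. The data are $\xi\in L^2(\Omega)$ and $u\in L^2(0,T;L^2(\Omega))$. A \emph{kernel} is a real function $M\in C^1([0,\infty))$, and $\theta_M$ is the corresponding solution. We write
\[
\mathcal O=\Omega\setminus{\rm cl}\,\omega .
\]

Halanay and Pandolfi \cite{HP} showed that (\ref{eq:main}) is approximately controllable for every kernel and every $T>0$. They obtain the control from one for the memoryless equation, by solving a Volterra equation built from $M$. Suppose now that $M$ is only known to belong to a set $\cM$. We ask whether their theorem remains true with a control which serves all of $\cM$.

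\medskip
\noindent{\bf\underline{Definition}.}
For $\xi,\eta\in L^2(\Omega)$ let
\[
E_T(\xi,\eta)=\inf_u\ \sup_{M\in\cM}\|\theta_M(T)-\eta\|_{L^2(\Omega)} .
\]
The set $\cM$ is \emph{simultaneously (approximately) controllable at time $T$} if $E_T(\xi,\eta)=0$ for all $\xi$ and $\eta$.

\medskip
\noindent{\bf\underline{Definition}.}
The \emph{separation time} of two distinct kernels $M_i$, $M_j$ is $\tau_{ij}=\inf{\rm supp}\,(M_i-M_j)$.

\medskip
If $\omega=\Omega$, two short pulses, near $t=0$ and near $t=T$, solve the problem for any finite $\cM$. So the difficulty comes from the localization of the control. Our first result is positive. Its case $n=1$ is the theorem of \cite{HP} for distributed controls.

\begin{thm}\label{thm:pos}
A set of $n$ distinct kernels is simultaneously controllable at time $T>0$ in each of the following cases:
\begin{enumerate}
\item $n\le 3$;
\item $T>\max_i\sum_{j\ne i}\tau_{ij}$. In particular, it is enough that $T>(n-1)\max_{i\neq j}\tau_{ij}$.
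\end{enumerate}
\end{thm}

The main result is that neither the number three nor the factor $n-1$ can be improved.

\begin{thm}\label{thm:neg}
Let $n\ge4$, let $\tau>0$ and let $M_0$ be any kernel. There are kernels $M_1,\dots,M_n$, independent of $\Omega$ and $\omega$, with the following properties.
\begin{enumerate}
\item All the separation times are equal to $\tau$. The differences $M_j-M_0$ are $C^\infty$ functions with compact support in $[\tau,\infty)$, and can be taken arbitrarily small in any given $C^k$ norm.
\item There are real polynomials $p_1,\dots,p_n$ and, for each $T\in(\tau,(n-1)\tau]$, a nonconstant real polynomial $q_T$ such that, for every $\xi$ and every control $u$,
\begin{equation}\label{eq:law}
\sum_{j=1}^np_j(\Delta)\,\theta_{M_j}(T)=q_T(\Delta)\,\xi\qquad\text{in }\mathcal D'(\mathcal O).
\end{equation}
\item Let $\mathcal O\neq\emptyset$. Then $\{M_1,\dots,M_n\}$ is simultaneously controllable at time $T$ if and only if $T\notin(\tau,(n-1)\tau]$. For $T$ in this interval, $E_T(\xi,0)>0$ whenever $\xi$ is not real analytic in $\mathcal O$.
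\end{enumerate}
\end{thm}

So controllability holds for short times, is lost after the time $\tau$, and returns after the time $(n-1)\tau$. The choice $M_0(t)=e^{-t}$ gives examples whose kernels are smooth, positive, decreasing and convex.

Distinct kernels which are analytic on $(0,\infty)$ have separation time zero. By Theorem~\ref{thm:pos}, finitely many of them are always simultaneously controllable. The next result shows that this does not extend to compact sets, even of exponential kernels.

\begin{thm}\label{thm:exp}
Let $I=[b_1,b_2]$ with $0<b_1<b_2$, and let $T>0$.
\begin{enumerate}
\item For each $\gamma>0$, the set $\{be^{-\gamma t}:b\in I\}$ is simultaneously controllable at time $T$.
\item Let $\gamma_1\ne\gamma_2$ be positive and let $\mathcal O\ne\emptyset$. The set $\{be^{-\gamma_it}:b\in I,\ i=1,2\}$ is not simultaneously controllable at time $T$. In fact $E_T(\xi,0)>0$ whenever $\xi$ is not real analytic in $\mathcal O$.
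\end{enumerate}
\end{thm}

The theorem of \cite{HP} covers boundary controls too. Theorem~\ref{thm:pos} does not extend to them: Section~\ref{sec:bdry} exhibits two kernels which cannot be controlled together from one end of an interval.

\medskip
\noindent{\bf\underline{Remark}.}
The equation in \cite{HP} has an additional term $a\theta$. The substitution $\theta\mapsto e^{-at}\theta$ removes it and multiplies all the kernels by $e^{-at}$. The separation times do not change, so Theorems~\ref{thm:pos} and~\ref{thm:neg} hold for every real $a$.

\subsection{Earlier work and the aims of this paper}

Approximate controllability of the Coleman--Gurtin equation was proved in \cite{BI} for a class of completely monotone kernels and in \cite{HP} for $C^1$ kernels; see \cite{P} for kernels of fractional type. Lack of controllability to zero is studied in \cite{GI,HP1,HP} and, for a space dependent memory in the lower order term, in \cite{SV}. Moving controls are used in \cite{CZZ}. In all these papers the kernel is given. I know of no earlier treatment of (\ref{eq:main}) with one control and several kernels.

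For systems without memory, simultaneous control is a classical subject, see \cite{L,LZ}. The closest result is the Kalman condition of \cite{ABDG}. It implies that any finite number of heat equations with distinct diffusion coefficients can be driven to zero by one distributed control, in any time. The elimination in Section~\ref{sec:large} is an analogue of that rank condition, with convolution operators in place of numbers. Minimal times are known to occur in the \emph{null} controllability of parabolic systems \cite{ABGT}. Theorem~\ref{thm:neg} concerns approximate controllability, and its set of good times is not an interval. For continuous families of finite dimensional systems, the contrast between one and several parameters is well known \cite{DS,C}. There the targets depend on the parameter, while in Theorem~\ref{thm:exp} the initial state and the target are common.

The transformation $\cK$ of Section~\ref{sec:sol} is not new. Up to normalization its kernel is the function $J$ of \cite{HP1,HP}. It is related to the subordination principle in \cite{Pr} and to the flow kernel of \cite{WZZ}.

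The \emph{first aim} of this paper is to combine $\cK$ with the Titchmarsh convolution theorem, so as to obtain unique continuation for sums of solutions of different equations. The \emph{second aim} is to construct the identities (\ref{eq:law}), which show that the time so obtained is the best possible.

\section{Representation of the solutions}\label{sec:sol}

Let $\cA$ be the commutative convolution algebra of the distributions on $\R$ with support in $[0,\infty)$. Functions on $[0,\infty)$ are extended by zero. \emph{Products, powers and inverses of elements of $\cA$ are taken in the sense of convolution.} A number $c$ is identified with $c\delta_0$, and $s=\delta_0'$. Thus $(s-c)^{-k-1}$ is the function $t^ke^{ct}/k!$, and $sf=f(0)+f'$ for $f\in C^1([0,\infty))$.

Put $\ord f=\inf{\rm supp}\,f$, with $\ord 0=\infty$. The Titchmarsh convolution theorem states that
\begin{equation}\label{eq:titch}
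\ord(fg)=\ord f+\ord g,\qquad f,g\in\cA .
\end{equation}
(See \cite[Theorem 4.3.3]{H} for compact supports; the general case follows by truncation.) In particular, invertible elements have order zero. We write $f\equiv_Tg$ when $\ord(f-g)\ge T$. Such congruences can be added, and multiplied by elements of $\cA$.

The resolvent kernel $R$ of $M$ is defined by $(1+M)(1-R)=1$. It is of class $C^1$, $R(0)=M(0)$, and $R|_{[0,T]}$ depends only on $M|_{[0,T]}$. We associate with $M$ the element
\[
\zeta=s(1-R)=s-c-L,\qquad c=R(0),\quad L=R' .
\]
For two kernels we have $\zeta_i-\zeta_j=s(1-R_i)(1-R_j)(M_j-M_i)$, so that
\begin{equation}\label{eq:sep}
\ord(\zeta_i-\zeta_j)=\tau_{ij}.
\end{equation}
For $f\in C([0,\infty))$ define
\[
(\cK f)(t)=e^{ct}f(t)+\int_0^tJ(t,r)e^{cr}f(r)\,dr,\qquad
J(t,r)=\sum_{k\ge1}\frac{r^k}{k!}\,(L^k)(t-r).
\]
The series converges locally uniformly, so $J$ is continuous for $0\le r\le t$.

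\begin{lem}\label{lem:K}
The map $\cK$ is a bijection of $C([0,\infty))$, and
\[
\ord\cK f=\ord f,\qquad \cK(fg)=(\cK f)(\cK g).
\]
For every $\mu\in\mathbb C$ the element $\zeta-\mu$ is invertible, and $(\zeta-\mu)^{-1}=\cK(e^{\mu t})$.
\end{lem}

\begin{proof}
On each interval $[0,T]$, $\cK$ is multiplication by $e^{ct}$ followed by a Volterra operator of the second kind. So it is bijective and preserves the order. We have $\cK f=\int_0^\infty f(r)W_r\,dr$, where $W_r=e^{cr}\delta_r\sum_{k\ge0}r^kL^k/k!$ is a measure supported in $[r,\infty)$. Since $W_rW_{r'}=W_{r+r'}$, Fubini's theorem gives the product rule. Finally,
\[
\cK(e^{\mu t})=\sum_{k\ge0}L^k(s-c-\mu)^{-k-1}.
\]
This series converges locally uniformly, and its product with $(s-c-\mu)-L$ is $1$.
\end{proof}

\subsection{Expansion in eigenfunctions and duality}

Let $A$ be the Dirichlet Laplacian in $L^2(\Omega)$. Let $\{\varphi_k\}$ be an orthonormal basis with $A\varphi_k=-\lambda_k\varphi_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. Fourier coefficients are denoted by the subscript $k$. We use two standard facts.
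\begin{itemize}
\item A finite sum of eigenfunctions is real analytic in $\Omega$. So it is zero if it vanishes in $\omega$.
\item If $\psi\in C_c^\infty(\Omega)$, then $\sum_k\lambda_k^N|\psi_k|<\infty$ for every $N$. This justifies the termwise computations below.
\end{itemize}

The Fourier coefficients of the solution of (\ref{eq:main}) (see \cite{HP} for its existence and uniqueness) satisfy $(s+\lambda_k(1+M))\theta_k=\xi_k+(\chi_\omega u)_k$. So we introduce the function
\[
S(\cdot\,;\mu)=(s-\mu(1+M))^{-1}=(1-R)(\zeta-\mu)^{-1}.
\]
Since $sS(\cdot\,;\mu)=1+\mu(\zeta-\mu)^{-1}$, we have
\begin{equation}\label{eq:mode}
S(0;\mu)=1,\qquad S'(\cdot\,;\mu)=\mu(\zeta-\mu)^{-1}.
\end{equation}
The formula $S(\cdot)z=(1-R)\cK(e^{At}z)$ defines a strongly continuous family of bounded selfadjoint operators, with $S(t)\varphi_k=S(t;-\lambda_k)\varphi_k$. It gives
\begin{equation}\label{eq:duh}
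\theta_M(T)=S(T)\xi+\int_0^TS(T-r)\chi_\omega u(r)\,dr .
\end{equation}
The operator $S(t)$ depends only on $M|_{[0,t]}$.

Now consider kernels $M_1,\dots,M_n$, and give the index $j$ to the objects associated with $M_j$. For $z_1,\dots,z_n\in L^2(\Omega)$ put
\[
Z(t)=\sum_{j=1}^nS_j(t)z_j .
\]
By (\ref{eq:duh}),
\begin{equation}\label{eq:dual}
\sum_{j=1}^n\ip{\theta_{M_j}(T)}{z_j}=\ip{\xi}{Z(T)}+\int_0^T\ip{\chi_\omega u(r)}{Z(T-r)}\,dr .
\end{equation}
Simultaneous controllability at time $T$ follows from this property:
\begin{equation}\tag{$U_T$}
\text{if }Z=0\text{ in }[0,T]\times\omega,\text{ then }Z=0\text{ in }[0,T]\times\Omega .
\end{equation}
Indeed, let $(z_j)$ be orthogonal to all the $n$-tuples $(\theta_{M_j}(T))$ which can be reached from $\xi=0$. By (\ref{eq:dual}), $Z=0$ in $[0,T]\times\omega$. Then $(U_T)$ gives $Z(0)=Z(T)=0$, so $(z_j)$ is orthogonal to $(\eta-S_j(T)\xi)_j$ for all $\xi,\eta$. Hence this last $n$-tuple is a limit of reachable ones, that is, $E_T(\xi,\eta)=0$.

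For $\psi\in C_c^\infty(\Omega)$ put
\[
w_j^\psi(t)=\ip{e^{At}z_j}{\Delta\psi},\qquad X_j^\psi(t)=\frac{d}{dt}\ip{S_j(t)z_j}{\psi}\qquad(t\ge0).
\]
From (\ref{eq:mode}), Lemma~\ref{lem:K} and the identity $\mu(\zeta-\mu)^{-1}=\zeta(\zeta-\mu)^{-1}-1$ we obtain
\begin{equation}\label{eq:X}
X_j^\psi=\cK_jw_j^\psi,\qquad X_j^{\Delta\psi}=\zeta_jX_j^\psi-\ip{z_j}{\Delta\psi}.
\end{equation}
The following lemma contains all that we need about the memoryless equation.

\begin{lem}\label{lem:heat}
Let $z\in L^2(\Omega)$ and $w^\psi(t)=\ip{e^{At}z}{\Delta\psi}$.
\begin{enumerate}
\item $w^\psi$ is bounded and holomorphic for ${\rm Re}\,t>0$. So either $w^\psi=0$ or $\ord w^\psi=0$.
\item If $w^\psi=0$ for all $\psi$ in a subspace $V\subseteq C_c^\infty(\omega)$ of finite codimension $m$, then $z$ is a sum of at most $m$ eigenfunctions. In particular $z=0$ if $m=0$.
\end{enumerate}
\end{lem}

\begin{proof}
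Let $P_\mu$ be the projection on the eigenspace of the eigenvalue $\mu<0$ of $A$. Then $w^\psi(t)=\sum_\mu\mu e^{\mu t}\ip{P_\mu z}{\psi}$, with summable coefficients. This gives the first statement. If $w^\psi=0$, every coefficient of this Dirichlet series is zero. So each functional $\ip{P_\mu z}{\cdot}$ vanishes on $V$. The nonzero functions $P_\mu z$ are linearly independent in $\omega$, so there are at most $m$ of them.
\end{proof}

\section{Simultaneous approximate controllability}

In the first two subsections we prove $(U_T)$ under the assumptions of Theorem~\ref{thm:pos}. So we suppose that $Z=0$ in $[0,T]\times\omega$, which gives
\begin{equation}\label{eq:sumX}
\sum_{j=1}^nX_j^\psi\equiv_T0\qquad\text{for all }\psi\in C_c^\infty(\omega).
\end{equation}

\subsection{Any number of kernels}\label{sec:large}

Let $T>\sum_{j\ne i}\tau_{ij}$ for every $i$. The conditions
\[
\ip{z_j}{\Delta^l\psi}=0\qquad(1\le j\le n,\ \ 1\le l\le n-1)
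\]
define a subspace $V$ of finite codimension in $C_c^\infty(\omega)$. Let $\psi\in V$. We apply (\ref{eq:sumX}) to $\Delta^l\psi$ and use (\ref{eq:X}). This gives
\[
\sum_{j=1}^n\zeta_j^{\,l}X_j^\psi\equiv_T0,\qquad 0\le l\le n-1 .
\]
Hence $\sum_jP(\zeta_j)X_j^\psi\equiv_T0$ for every polynomial $P$ of degree less than $n$ with coefficients in $\cA$. The choice $P(\cdot)=\prod_{j\ne i}(\cdot-\zeta_j)$ gives
\[
X_i^\psi\prod_{j\ne i}(\zeta_i-\zeta_j)\equiv_T0 .
\]
By (\ref{eq:titch}), (\ref{eq:sep}) and Lemma~\ref{lem:K},
\[
\ord w_i^\psi=\ord X_i^\psi\ge T-\sum_{j\ne i}\tau_{ij}>0 .
\]
Lemma~\ref{lem:heat} now shows that each $z_i$ is a finite sum of eigenfunctions. Then so is $Z(t)$. Since $Z(t)$ vanishes in $\omega$ for $t\le T$, it vanishes in $\Omega$. This proves $(U_T)$ in the second case of Theorem~\ref{thm:pos}.

\subsection{Three kernels}

If two kernels agree on $[0,T]$, we drop one of them and add the two data $z_j$. So we can assume that all the $\tau_{ij}$ are less than $T$. Then Section~\ref{sec:large} proves $(U_T)$ for $n\le2$.

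Let $n=3$. The two smallest separation times are equal, so we can number the kernels in such a way that
\[
\alpha=\tau_{13}=\tau_{23}\le\beta=\tau_{12}<T .
\]
Section~\ref{sec:large} applies if $\alpha+\beta<T$. So let $\alpha+\beta\ge T$, which implies $\alpha>0$. The three kernels agree on $[0,\alpha]$, and $(U_\alpha)$ for one kernel gives
\begin{equation}\label{eq:sumz}
Z(0)=z_1+z_2+z_3=0 .
\end{equation}

\emph{The case $\alpha<\beta$.} On $[0,\beta]$ we have $Z=(S_3-S_1)z_3$. This function is zero in $[0,\beta]\times\Omega$, by $(U_\beta)$ for two kernels. On the other hand, for $\mu\ne0$,
\[
S_3'(\cdot\,;\mu)-S_1'(\cdot\,;\mu)=\mu(\zeta_1-\zeta_3)(\zeta_1-\mu)^{-1}(\zeta_3-\mu)^{-1}
\]
has order $\alpha<\beta$. So every Fourier coefficient of $z_3$ is zero, and we are back to two kernels.

\emph{The case $\alpha=\beta$.} Now $\alpha<T\le2\alpha$. For $j=1,2$, the difference $\zeta_j-\zeta_3=R_3'-R_j'$ is a continuous function of order $\alpha$. We write it as $\cK_3g_j$, with $\ord g_j=\alpha$. Its square has order at least $T$, so
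\[
(\zeta_j-\mu)^{-1}\equiv_T(\zeta_3-\mu)^{-1}-(\cK_3g_j)(\zeta_3-\mu)^{-2}.
\]
Let $(Df)(t)=tf(t)$. By Lemma~\ref{lem:K}, $(\zeta_3-\mu)^{-2}=\cK_3(De^{\mu t})$. We sum over the eigenfunctions and use (\ref{eq:sumz}). The result is
\begin{equation}\label{eq:lin}
\sum_{j=1}^3X_j^\psi\equiv_T-\cK_3\big(g_1\,Dw_1^\psi+g_2\,Dw_2^\psi\big)\qquad\text{for all }\psi\in C_c^\infty(\Omega).
\end{equation}
For $\psi\in C_c^\infty(\omega)$ we deduce the two relations
\begin{equation}\label{eq:two}
g_1\,Dw_1^\psi+g_2\,Dw_2^\psi\equiv_T0,\qquad g_1w_1^\psi+g_2w_2^\psi\equiv_T0 .
\end{equation}
The first comes from (\ref{eq:sumX}) and (\ref{eq:lin}). The second follows from the first, applied to $\psi$ and to $\Delta\psi$, because $w_j^\psi=s\,Dw_j^\psi-Dw_j^{\Delta\psi}$.

If $w_1^\psi=w_2^\psi=0$ for all $\psi\in C_c^\infty(\omega)$, then $z_1=z_2=0$ by Lemma~\ref{lem:heat}, and $Z=0$ by (\ref{eq:sumz}). Otherwise fix $\psi$ such that the functions $w_j=w_j^\psi$ are not both zero. Elimination of $g_2$ from (\ref{eq:two}) gives $g_1W\equiv_T0$, where $W=w_1\,Dw_2-w_2\,Dw_1$. By (\ref{eq:titch}), $W$ vanishes on $(0,T-\alpha)$. But
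\[
W(t)=t^2\int_0^1(1-2r)\,w_1(rt)\,w_2((1-r)t)\,dr
\]
is holomorphic for ${\rm Re}\,t>0$. Hence $W=0$.

The Laplace transform of $W$ is, up to sign, the Wronskian of the transforms of $w_1$ and $w_2$. So $w_1$ and $w_2$ are linearly dependent: $w_j=c_jw$, with $(c_1,c_2)\in\R^2\setminus\{0\}$ and $\ord w=0$. Now (\ref{eq:two}) and (\ref{eq:titch}) give $c_1g_1+c_2g_2\equiv_T0$. Here $c_2\neq0$, since $\ord g_1<T$. Thus $g_2\equiv_T c_0g_1$ for some real number $c_0$.

This relation does not involve $\psi$. We insert it in (\ref{eq:two}) and find $g_1(w_1^\psi+c_0w_2^\psi)\equiv_T0$ for \emph{every} $\psi\in C_c^\infty(\omega)$. By (\ref{eq:titch}) and Lemma~\ref{lem:heat}, $z_1+c_0z_2=0$. Then the right side of (\ref{eq:lin}) vanishes on $(0,T)$ for every $\psi\in C_c^\infty(\Omega)$. So $Z$ is constant on $[0,T]$, and it is zero by (\ref{eq:sumz}). The proof of Theorem~\ref{thm:pos} is complete.

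\subsection{Exponential kernels with one rate}

We prove the first part of Theorem~\ref{thm:exp}. If $M(t)=be^{-\gamma t}$, the function $S=S_b(\cdot\,;-\lambda)$ solves
\begin{equation}\label{eq:ode}
S''+(\lambda+\gamma)S'+\lambda(\gamma+b)S=0,\qquad S(0)=1,\quad S'(0)=-\lambda .
\end{equation}
When the characteristic roots $-\sigma$, $-\rho$ are distinct,
\begin{equation}\label{eq:roots}
S(t)=\frac{(\gamma-\sigma)e^{-\sigma t}+(\rho-\gamma)e^{-\rho t}}{\rho-\sigma},\qquad
\sigma+\rho=\lambda+\gamma,\quad\sigma\rho=\lambda(\gamma+b).
\end{equation}
Put $B=2(\gamma+b_2)$. There is $k_0$ such that the following holds for $\lambda=\lambda_k$, $k>k_0$, and all $b\in I$. The roots are real, with $0<\sigma\le B<\rho$ and $|\rho-\lambda_k|\le B$. The coefficients of the two exponentials in (\ref{eq:roots}) are bounded uniformly in $k$ and $b$, and that of $e^{-\rho t}$ is at least $1/2$. Note also that, for fixed $\lambda$, the root $\rho$ determines $b$.

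Since $R(t)=be^{-(b+\gamma)t}$, the vector $S_b(t)z$ is continuous in $(b,t)$. Let $\ell$ be a continuous linear functional on $C(I;L^2(\Omega))$ which vanishes on all the families of states reachable from $\xi=0$. The formula $\ell(f\varphi_k)=\int_If\,d\nu_k$, $f\in C(I)$, defines measures with $\|\nu_k\|\le\|\ell\|$. Fourier expansions converge uniformly on compact subsets of $L^2(\Omega)$, so
\[
\ell\big(b\mapsto S_b(t)z\big)=\sum_kz_kF_k(t),\qquad F_k(t)=\int_IS_b(t;-\lambda_k)\,d\nu_k(b).
\]
It is enough to prove that every $F_k$ is zero. Then $\ell$ vanishes on $b\mapsto\eta-S_b(T)\xi$, and the Hahn--Banach theorem gives $E_T(\xi,\eta)=0$.

Let $\psi\in C_c^\infty(\omega)$. The controls $u(t,x)=v(t)\psi(x)$ show that
\begin{equation}\label{eq:Fk}
\sum_k\psi_kF_k(t)=0
\end{equation}
on $[0,T]$, and then for all $t>0$ by analyticity. For $k>k_0$, the terms with $e^{-\rho t}$ contribute $\int e^{-\rho t}\,d\pi_k(\rho)$ to $F_k$. Here $\pi_k$ is the image of the measure $\frac{\rho-\gamma}{\rho-\sigma}\nu_k$ under the injective continuous map $b\mapsto\rho$. So $\pi_k$ is supported in $[\lambda_k-B,\lambda_k+B]$, and $\pi_k=0$ only if $\nu_k=0$.

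Let $\pi=\sum_{k>k_0}\psi_k\pi_k$. The remaining terms in (\ref{eq:Fk}) add up to an entire function bounded by $Ce^{K|t|}$, where $K$ does not depend on $\psi$. Hence $h(t)=\int e^{-\rho t}d\pi(\rho)$ extends to an entire function with the same bound. Taking Laplace transforms we get, for $p>K$,
\[
\int\frac{d\pi(\rho)}{p+\rho}=\sum_{j\ge0}\frac{h^{(j)}(0)}{p^{j+1}} .
\]
The right side is holomorphic for $|p|>K$. So the left side continues analytically across $(-\infty,-K)$, with the same values from both sides. By the Stieltjes inversion formula, $\pi$ vanishes on $(K,\infty)$.

Let $G\subset(K,\infty)$ be a bounded Borel set. Since $\psi$ was arbitrary, the \emph{finite} sum $\sum_{k>k_0}\pi_k(G)\varphi_k$ vanishes in $\omega$. So $\pi_k(G)=0$ for every $k>k_0$. It follows that $\nu_k=0$ for all large $k$. Then $\sum_kF_k(t)\varphi_k$ is a finite sum which vanishes in $\omega$, and all the $F_k$ are zero.

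\section{Lack of simultaneous controllability}

In the first two subsections we find combinations of the functions $S(t;\mu)$ which are \emph{polynomials} in $\mu$. A polynomial in $A$ preserves supports, so it does not transmit the control outside ${\rm cl}\,\omega$.

Here is the simplest instance. Let $m\in C^\infty(\R)$ vanish for $t\le\tau$, and let $T\le2\tau$. A kernel $M$ of order at least $\tau$ gives $S(\cdot\,;\mu)\equiv_T(s-\mu)^{-1}+\mu M(s-\mu)^{-2}$. Since $m''-2\mu m'+\mu^2m=(s-\mu)^2m$, the four kernels $0,m,m',m''$ satisfy, for every control,
\[
\theta_{m''}(T)-2\Delta\theta_{m'}(T)+\Delta^2\theta_m(T)-(1-\Delta)^2\theta_0(T)=m(T)\Delta\xi\qquad\text{in }\mathcal O .
\]
After the time $2\tau$ the solution depends nonlinearly on the kernel, and a different construction is needed to reach the time $(n-1)\tau$.

\subsection{Lack of controllability with four or more kernels}

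Let $\F=\R(\zeta)$ be the field of real rational functions of an indeterminate $\zeta$, and let $\varepsilon$ be a second indeterminate. The next lemma is proved in the appendix.

\begin{lem}\label{lem:alg}
Let $n\ge4$. There exist real polynomials $p_1,\dots,p_n$ with $\sum_jp_j=0$, and $v_1,\dots,v_n\in\F[\varepsilon]$ with pairwise distinct constant terms $m_j\in\F$, such that:
\begin{enumerate}
\item $\sum_jp_j(\zeta+\varepsilon v_j)\,(\varepsilon v_j)^l$ is divisible by $\varepsilon^{n-1}$ for every integer $l\ge0$;
\item $\sum_jm_j\,p_j(\mu_0)\ne0$ in $\F$, for some real $\mu_0\ne0$.
\end{enumerate}
\end{lem}

We use it to prove Theorem~\ref{thm:neg}. Put $T_*=(n-1)\tau$.

\medskip
\emph{The kernels.} Let now $\zeta\in\cA$ be the element associated with $M_0$. By Lemma~\ref{lem:K}, every nonzero polynomial in $\zeta$ is invertible. So we can regard $\F$ as a subfield of $\cA$, which consists of real distributions. Let $g\in C^\infty(\R)$ be a real function of order $\tau$, to be chosen below, and substitute $g$ for $\varepsilon$. For $l\ge1$, a multiple of $\varepsilon^l$ in $\F[\varepsilon]$ becomes a $C^\infty$ function of order at least $l\tau$. Define
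\begin{equation}\label{eq:Mj}
h_j=g\,v_j(g),\qquad M_j=M_0+(1+M_0)\sum_{l\ge1}(-\zeta^{-1}h_j)^l .
\end{equation}
The sum is finite on each bounded interval. So $M_j-M_0$ is of class $C^\infty$ and vanishes on $[0,\tau]$. We have $1+M_j=(1+M_0)(1+\zeta^{-1}h_j)^{-1}$, so the element associated with $M_j$ is
\[
\zeta_j=\zeta+h_j .
\]
Since $\zeta_i-\zeta_j\equiv_{2\tau}(m_i-m_j)g$, formula (\ref{eq:sep}) gives $\tau_{ij}=\tau$.

\medskip
\emph{The polynomials $q_t$.} For real $\mu$ put
\[
q_t(\mu)=\sum_jp_j(\mu)S_j(t;\mu),\qquad Y(\mu)=\sum_jp_j(\mu)(\zeta_j-\mu)^{-1}.
\]
By (\ref{eq:mode}) and $\sum_jp_j=0$, the function $t\mapsto q_t(\mu)$ is $\mu s^{-1}Y(\mu)$. We have the locally finite expansion
\begin{equation}\label{eq:neu}
(\zeta_j-\mu)^{-1}=\sum_{l\ge0}(-h_j)^l(\zeta-\mu)^{-l-1}.
\end{equation}
With the first property in Lemma~\ref{lem:alg}, it shows that $\sum_jp_j(\zeta_j)(\zeta_j-\mu)^{-1}\equiv_{T_*}0$. Introduce the polynomials $\tilde p_j(a,b)=(p_j(a)-p_j(b))/(a-b)$. Their sum is zero, and therefore
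\[
Y(\mu)\equiv_{T_*}-\sum_j\tilde p_j(\zeta_j,\mu)=\sum_j\big[\tilde p_j(\zeta,\mu)-\tilde p_j(\zeta_j,\mu)\big].
\]
The last expression is a polynomial in $\mu$. Its coefficients are multiples of $g$, hence smooth functions of $t$. So \emph{$q_t$ is a polynomial for each $t\in[0,T_*]$}, and $q_t(0)=0$.

\medskip
\emph{The choice of $g$.} By (\ref{eq:neu}),
\[
\mu_0Y(\mu_0)\equiv_{T_*}\sum_{l=1}^{n-2}r_l\,g^l,\qquad
r_1=-\mu_0(\zeta-\mu_0)^{-2}\sum_jm_jp_j(\mu_0),
\]
where the $r_l\in\F$ do not depend on $g$. The second property in Lemma~\ref{lem:alg} says that $r_1\ne0$. Let $\phi\in C^\infty(\R)$ be zero for $t\le\tau$ and positive for $t>\tau$. For a number $\kappa>0$ we take
\[
g=\kappa\,s\,r_1^{-1}\phi ,
\]
which is smooth and has order $\tau$. Then, on $[0,T_*]$,
\[
q_t(\mu_0)=\kappa\phi(t)+\sum_{l=2}^{n-2}\kappa^l\phi_l(t),
\]
where the $\phi_l$ are smooth, do not depend on $\kappa$, and vanish for $t\le2\tau$. The right side is positive on $(\tau,2\tau]$. It is positive on $[2\tau,T_*]$ too if $\kappa$ is small. Hence $q_T$ is nonconstant for all $T\in(\tau,T_*]$.

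By (\ref{eq:Mj}), $M_j-M_0$ and its derivatives tend to zero locally uniformly as $\kappa\to0$. We finally multiply $M_j-M_0$ pointwise by a fixed smooth cutoff function equal to one on $[0,T_*]$. This changes neither the $\tau_{ij}$ nor the operators $S_j(t)$ for $t\le T_*$. The first statement of the theorem is proved.

\medskip
\emph{Conclusion.} Let $y\in C_c^\infty(\mathcal O)$ and $z_j=p_j(\Delta)y$. For $t\le T_*$ we have $Z(t)=q_t(A)y=q_t(\Delta)y$, which vanishes in $\omega$. So, for $T\le T_*$, formula (\ref{eq:dual}) reads
\[
\sum_j\ip{\theta_{M_j}(T)}{p_j(\Delta)y}=\ip{\xi}{q_T(\Delta)y}.
\]
This is (\ref{eq:law}). It gives the lower bound
\[
E_T(\xi,0)\sum_j\|p_j(\Delta)y\|\ \ge\ |\ip{\xi}{q_T(\Delta)y}| .
\]
Let $\tau<T\le T_*$. If $E_T(\xi,0)=0$, then $q_T(\Delta)\xi=0$ in $\mathcal O$. The operator $q_T(\Delta)$ is elliptic with constant coefficients, so $\xi$ is real analytic in $\mathcal O$. Thus simultaneous controllability fails at time $T$ when $\mathcal O\ne\emptyset$.

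For $T\le\tau$ the kernels agree on $[0,T]$, and Theorem~\ref{thm:pos} applies with $n=1$. For $T>T_*$ its second case applies. Theorem~\ref{thm:neg} is proved.

\subsection{Lack of controllability with two exponential rates}

We prove the second part of Theorem~\ref{thm:exp}. For $i=1,2$ put
\[
\sigma_i=b_2+\gamma_i,\qquad b_{ik}=b_2\Big(1-\frac{\sigma_i}{\lambda_k}\Big),\qquad M_{ik}(t)=b_{ik}e^{-\gamma_it}.
\]
Choose $k_0$ such that $b_{ik}\in I$ and $\lambda_k>b_2+\sigma_i$ for $k>k_0$. For the kernel $M_{ik}$ and $\lambda=\lambda_k$, the relations in (\ref{eq:roots}) hold with $\sigma=\sigma_i$ and $\rho=\lambda_k-b_2$. The first of these numbers does not depend on $k$, and the second does not depend on $i$. So the solution $S_{ik}$ of (\ref{eq:ode}) satisfies
\[
(\lambda_k-b_2-\sigma_i)\,S_{ik}(t)=-b_2e^{-\sigma_it}+(\lambda_k-\sigma_i)e^{-(\lambda_k-b_2)t}.
\]
We cancel the last exponential by means of the weights
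\[
a_{1k}=\frac{(\lambda_k-b_2-\sigma_1)(\lambda_k-\sigma_2)}{b_2},\qquad
a_{2k}=-\frac{(\lambda_k-b_2-\sigma_2)(\lambda_k-\sigma_1)}{b_2}.
\]
They give $a_{1k}S_{1k}(t)+a_{2k}S_{2k}(t)=q_t(-\lambda_k)$, where now
\[
q_t(\mu)=(\mu+\sigma_2)e^{-\sigma_1t}-(\mu+\sigma_1)e^{-\sigma_2t}.
\]
This polynomial has degree one for every $t>0$.

Let $y\in C_c^\infty(\mathcal O)$ be orthogonal to $\varphi_1,\dots,\varphi_{k_0}$. By (\ref{eq:duh}),
\[
\sum_{k>k_0}\sum_{i=1}^2y_k\,a_{ik}\ip{\theta_{M_{ik}}(T)}{\varphi_k}
=\ip{\xi}{q_T(\Delta)y}+\int_0^T\ip{\chi_\omega u(r)}{q_{T-r}(\Delta)y}\,dr .
\]
The integral is zero for every $u$, and $\sum_{i,k}|y_ka_{ik}|$ is finite. So $E_T(\xi,0)=0$ implies $\ip{\xi}{q_T(\Delta)y}=0$ for all such $y$. Then $q_T(\Delta)\xi$ coincides in $\mathcal O$ with a linear combination of $\varphi_1,\dots,\varphi_{k_0}$. By analytic elliptic regularity, $\xi$ is real analytic in $\mathcal O$. This completes the proof of Theorem~\ref{thm:exp}. Note that only two convergent sequences of kernels were used.

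\subsection{Lack of controllability with two kernels and a boundary control}\label{sec:bdry}

Let $\Omega=(0,\pi)$, $u=0$ and $\xi=0$, and impose $\theta(t,0)=f(t)$, $\theta(t,\pi)=0$. The coefficients $c_k^M(t)=\int_0^\pi\theta_M(t,x)\sin kx\,dx$ satisfy $s\,c_k^M=(1+M)(kf-k^2c_k^M)$, that is, $c_k^M=k(\zeta+k^2)^{-1}f$. Consider the kernel $0$, for which $\zeta=s$, and the kernel $M(t)=\frac{55}{9}e^{-5t}$. For the second one,
\[
(\zeta+36)^{-1}=\frac{s+100/9}{(s+16)(s+25)}=-\frac{44}{81}(s+16)^{-1}+\frac{125}{81}(s+25)^{-1}.
\]
Hence, for every $f$ and every $T$,
\[
\tfrac16\,c_6^M(T)=-\tfrac{11}{81}\,c_4^0(T)+\tfrac{25}{81}\,c_5^0(T).
\]
So the two solutions cannot both approach the target $\sin6x$, at any time $T$.

\section*{Appendix: the proof of Lemma~\ref{lem:alg}}

Here $\zeta$ is an indeterminate and a prime denotes $d/d\zeta$.

\subsection*{The leading terms}

We first find distinct $m_j\in\F$ and nonzero $p_j\in\F$ such that
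\begin{equation}\tag{A.1}\label{eq:abc}
\sum_jp_jm_j^l=0\quad(0\le l\le n-2),\qquad
\sum_jp_jm_j'=0,\qquad\sum_jp_jm_jm_j'\ne0 .
\end{equation}
Given distinct elements $c_0,c_1,\dots,c_n$ of $\F$, put
\[
m_j=\frac1{c_0-c_j},\qquad p_j=\frac{(c_0-c_j)^{n-2}}{\prod_{1\le i\le n,\ i\ne j}(c_j-c_i)}\qquad(1\le j\le n).
\]
The sum $\sum_jp_jm_j^l$ is the divided difference of $c\mapsto(c_0-c)^{n-2-l}$ at the $n$ points $c_1,\dots,c_n$. So it is zero for $0\le l\le n-2$, and it equals $\prod_jm_j$ for $l=n-1$. Moreover
\[
m_j'=(c_j'-c_0')\,m_j^2 .
\]

\emph{If $n=4$}, take $c_0=\zeta$ and $c_j=j$. Then $m_j'=-m_j^2$, and (\ref{eq:abc}) follows.

\emph{If $n\ge5$}, take $c_j=j$ for $1\le j\le n-2$, and
\[
c_{n-1}=f,\qquad c_n=f+1,\qquad c_0=f+\frac1{1-\zeta},\qquad\text{where }f=\frac{(n-2)\,\zeta^{n-4}}{\zeta^{n-4}-1}.
\]
The function $f$ is not constant. Neither is $c_0$, since $c_0(0)=1$ and $c_0(\infty)=n-2\geq 3$. So $c_0,\dots,c_n$ are distinct. We have
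\[
m_{n-1}=1-\zeta,\qquad m_n=\frac{1-\zeta}{\zeta}.
\]
Let $Q(c)=\prod_{j=1}^{n-2}(c-j)$. By the choice of $f$,
\[
\frac{Q(f+1)}{Q(f)}=\frac{f}{f-(n-2)}=\zeta^{n-4}.
\]
Consequently
\[
p_nm_n^2=\frac{\zeta^{n-4}}{(1-\zeta)^{n-4}\,Q(f+1)}=\frac1{(1-\zeta)^{n-4}\,Q(f)}=-p_{n-1}m_{n-1}^2 .
\]
Since $n\ge5$, both $\sum_jp_jm_j^2$ and $\sum_jp_jm_j^3$ are zero. So the terms with $c_0'$ drop out, and
\begin{align*}
\sum_jp_jm_j'&=f'\,(p_{n-1}m_{n-1}^2+p_nm_n^2)=0,\\
\sum_jp_jm_jm_j'&=f'\,p_nm_n^2\,(m_n-m_{n-1})\ne0 .
\end{align*}
This proves (\ref{eq:abc}).

The conditions (\ref{eq:abc}) are preserved when all the $p_j$ are multiplied by the same nonzero element of $\F$. So from now on we can take the $p_j$ to be polynomials. Their sum is zero, by (\ref{eq:abc}) with $l=0$.

In both cases $c_0$ takes the value $2$ at some point of $\mathbb C\setminus\{0\}$. For $n\geq5$ this is because a nonconstant rational function takes every value on the Riemann sphere, while $c_0(0)\neq2\neq c_0(\infty)$. At that point $m_2$ has a pole and the other $m_j$ are finite. So the second property in the lemma holds for any real $\mu_0\ne0$ with $p_2(\mu_0)\ne0$.

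\subsection*{The higher order terms}

We differentiate the first relation in (\ref{eq:abc}) for $l=1$ and $l=2$, as we can since $n\ge4$. With the other two relations we obtain
\begin{equation}\tag{A.2}\label{eq:der}
\sum_jp_j'm_j=0,\qquad\sum_jp_j'm_j^2\ne0 .
\end{equation}
Consider the $n-2$ expressions
\[
G_0=\frac1\varepsilon\sum_jp_j(\zeta+\varepsilon v_j),\qquad
G_l=\sum_jp_j(\zeta+\varepsilon v_j)\,v_j^l\quad(1\le l\le n-3).
\]
Since $\sum_jp_j=0$, they are polynomials over $\F$ in $\varepsilon$ and $v=(v_1,\dots,v_n)$. By (\ref{eq:abc}) and (\ref{eq:der}) they vanish at $\varepsilon=0$, $v=m=(m_1,\dots,m_n)$. At this point their Jacobian matrix $\mathcal J$ with respect to $v$ has the rows
\[
(p_j')_j\qquad\text{and}\qquad(l\,p_jm_j^{l-1})_j\quad(1\le l\le n-3).
\]
The last $n-3$ rows are independent, because the $m_j$ are distinct and the $p_j$ are nonzero. By (\ref{eq:abc}) they annihilate the vector $(m_j^2)_j$. By (\ref{eq:der}) the first row does not. So $\mathcal J:\F^n\to\F^{n-2}$ is onto.

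We can therefore solve $G=(G_0,\dots,G_{n-3})=0$ order by order, starting from $v=m$. Suppose that $v\in\F[\varepsilon]^n$ has constant term $m$ and that $G=\varepsilon^i\mathbf a$ modulo $\varepsilon^{i+1}$, with $i\ge1$ and $\mathbf a\in\F^{n-2}$. Choose $\mathbf b\in\F^n$ with $\mathcal J\mathbf b=-\mathbf a$. Then $v+\varepsilon^i\mathbf b$ makes $G$ divisible by $\varepsilon^{i+1}$. After finitely many steps, $G$ is divisible by $\varepsilon^{n-1}$.

It remains to check the first property in the lemma. The sum which appears there is $\varepsilon G_0$ for $l=0$, and $\varepsilon^lG_l$ for $1\le l\le n-3$. For $l=n-2$ it equals $\varepsilon^{n-2}\sum_jp_jm_j^{n-2}=0$ modulo $\varepsilon^{n-1}$. For $l\ge n-1$ each of its terms is divisible by $\varepsilon^{n-1}$. \qed

\end{document}
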